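# Exactly unbiased and efficient estimation of the Fréchet mean on the hypersphere and on generic closed analytic manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the Fréchet mean (FM) is unbiased if its own FM is that of the distribution being sampled. Curvature biases the usual estimators, and the known unbiasedness results assume a symmetric distribution. In this paper, we construct a randomized estimator, the *uFME*, that is exactly unbiased at every sufficiently large sample size $n$, simultaneously for all distributions on a geodesic ball. It lies within $O(1/n)$ of the sample FM in root mean square, so it loses no first-order accuracy. On the hypersphere, the ball may have any radius below $\pi/2$. For small balls, the construction also works on all projective spaces and for a generic analytic metric on any closed manifold. The estimator cancels the bias by visiting the neighborhood of the cut locus with probability $O(n^{-2})$. We prove that this is unavoidable on the hypersphere: consistent unbiased estimation with data in a cap of radius $r$ and estimates in a concentric cap of radius $R$ is possible if and only if $r<\pi/2$ and $R=\pi$.

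## 1 Introduction

Many measurements in imaging and vision take values in a compact manifold. Directions and discretized square root densities lie on hyperspheres, axes and 3D rotations lie on real projective spaces, and planar landmark shapes lie on complex projective spaces. The standard average of such data is the Fréchet mean (FM), the minimizer of the expected squared geodesic distance.

The arithmetic mean has two basic properties: it is unbiased, and its variance tends to zero. The first allows estimates from separate batches to be averaged again without a systematic error. On a manifold, an estimator is called unbiased if its FM equals the FM of the data distribution [10,11,12]. A single sample is unbiased but does not concentrate, while the sample FM concentrates but is biased. It is natural to ask whether any estimator has both properties.

Several works touch on this question. In [15], Salehian et al. adapted Sturm's inductive mean [17] to the hypersphere, under the name *iFME*. Their analysis establishes these two properties for a linear recursion in the gnomonic chart. However, it treats the weights of that recursion as constants, whereas the weights induced by the *iFME* depend on the samples. In [13], Pennec computed a curvature-induced bias of order $1/n$ for the sample FM. In [10], Lee and Jung proved finite-sample unbiasedness under symmetry assumptions, and in [5], Brunel and Serres likewise assumed symmetry in order to average batch means. In [11], McCormack and Hoff showed that in an unbounded Hadamard space the only unbiased function of one observation is the observation itself. Optimal-order error bounds on all balls smaller than a hemisphere were recently obtained in [4]. To our knowledge, no consistent estimator on a curved manifold has been shown to be exactly unbiased for all distributions on a ball.

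In this paper, we present such an estimator, the unbiased FM estimator (*uFME*). It is efficient, in the sense that it agrees with the sample FM to first order (Theorem 1). It is based on the singularity of the squared distance at the cut locus, which lets a small amount of probability make an arbitrary small correction to the Fréchet function near the data. We then show that on the hypersphere an unbiased estimator that avoids the cut locus has, up to a constant, the same local Fréchet function as a single sample (Theorem 2). This leads to an exact existence criterion (Theorem 3). Finally, we show that the *iFME* itself becomes exactly unbiased after a change on an event of vanishing probability.

## 2 Riemannian Geometry and Fréchet Functions

Let $M$ be a closed connected Riemannian manifold of dimension $k\ge2$. Let $B(o,r)$ denote a closed geodesic ball, and put $U=B(o,r)$. For a finite, possibly complex, measure $\kappa$ we write
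$$f_x(y)=\tfrac12d(x,y)^2,\qquad F_\kappa(y)=\int f_x(y)\,\kappa(dx).$$
The total mass of $\kappa$ is $\kappa(1)$ and its total variation is $\|\kappa\|$. The FM $m(\mu)$ of a probability measure $\mu$ is the minimizer of $F_\mu$, when this is unique. By [1], every probability measure on $U$ has a unique FM, and it lies in $U$, provided that $2r<\min(\operatorname{inj}M,\pi/\sqrt{K_+})$. Here $K_+>0$ is an upper bound for the sectional curvature. On $\mathbb S^k$ the condition is $r<\pi/2$.

An estimator $T$ from i.i.d. samples $X_1,\dots,X_n\sim\mu$ may be randomized. It is given by a Markov kernel $K$ from $U^n$ to $M$, and its law is
$$P(\mu)=\int K(x_1,\dots,x_n;\cdot)\,d\mu^{\otimes n}.$$
It is **unbiased** for $\mu$ if $m(\mu)$ is the unique minimizer of $F_{P(\mu)}$. We write $\hat\mu$ for the empirical measure and $\hat m=m(\hat\mu)$ for the sample FM.

On $\mathbb S^k$ we have $f_x(y)=\varphi(\langle x,y\rangle)$, where $\varphi=\frac12\arccos^2$. The classical integral for $\theta/\sin\theta$ gives
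$$\varphi^{(l)}(t)=(-1)^l(l-1)!\int_0^\infty\frac{ds}{(t+\cosh s)^l},\qquad l\ge1.\tag{1}$$
In particular, $\varphi$ is holomorphic off $(-\infty,-1]$, and $\varphi'\le-1$ and $\varphi''>0$ on $(-1,1]$.

On a general $M$, suppose that $z_0$ is joined to $o$ by exactly two minimizing geodesics and is not conjugate to $o$ along either. For $(y,z)$ near $(o,z_0)$, we then have $f_z(y)=\min(f^1,f^2)$ with smooth branches $f^i(y,z)$. Put $h=f^1-f^2$. We call $z_0$ a **nondegenerate cut point** of $o$ if
$$\det\begin{pmatrix}0&\partial_zh\\ \partial_yh&\partial_y\partial_zh\end{pmatrix}(o,z_0)\ne0.\tag{2}$$
This is the rotational curvature condition of [14]. The following is proved in Appendix B.

**Proposition 1 (Genericity).** *For any $M$ and $o$, the metrics for which $o$ has a nondegenerate cut point are open and dense in the $C^\infty$ topology, both among smooth metrics and among real-analytic metrics.*

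We consider three settings:

- **(a)** $M=\mathbb S^k$, and $r<\pi/2$ is arbitrary.
- **(b)** $M$ is a real, complex, quaternionic or octonionic projective space, and $r$ is small enough.
- **(c)** The metric is real-analytic, $o$ has a nondegenerate cut point, and $r$ is small enough.

In each setting there is a chart and a closed coordinate ball $D$, containing $U$ in its interior, such that $f_x(y)$ is smooth on $D\times D$ and
$$\nabla^2f_x(y)\ge cI\qquad(x\in U,\ y\in D)\tag{3}$$
for some $c>0$. Here $\nabla$ denotes coordinate derivatives in $y$.

In (a), take $D=B(o,r')$ with $r<r'<\pi/2$, projected orthogonally onto $o^\perp$. The function $t=\langle x,y\rangle$ then satisfies $\nabla^2t\le-\cos(r)I$, so $\nabla^2f_x=\varphi''\,\nabla t\nabla t^\top+\varphi'\,\nabla^2t\ge\cos(r)I$. In (b) and (c), take a small ball in normal coordinates, and choose $r$ after $D$. In (c) we first fix a small open complex ball $\Omega$ about $o$, such that $f_x(y)$ is holomorphic and $\|\nabla^2f_x(y)-I\|\le\frac12$ on $\Omega\times\Omega$. The ball $D$ will be much smaller than $\Omega$.

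A real function on $D$ is **admissible** if it is smooth, in (a) and (b), or extends holomorphically to $\Omega$, in (c). We use the $C^q(D)$ norms in the first case and the supremum norms on compact subsets of $\Omega$ in the second. For admissible functions, $O(\epsilon)$ means a bound $C\epsilon$ in each of these norms, with $C$ independent of $n$, $\mu$ and the samples.

## 3 Unbiasedness and Efficiency of *uFME*

**Theorem 1 (Unbiasedness and Efficiency).** *In each of the settings (a), (b) and (c), there are constants $n_0$ and $C$, and estimators $T_n$ for all $n\ge n_0$, such that:*

1. *$T_n$ is unbiased for every probability measure on $U$.*
2. *For all samples in $U$, $\ E[d(T_n,\hat m)^2\mid X_1,\dots,X_n]\le Cn^{-2}$.*

By (3), $d(\hat m,m(\mu))\le C|\nabla F_{\hat\mu}(m(\mu))|$, so $E\,d(\hat m,m(\mu))^2\le C/n$. Hence the mean squared errors of $T_n$ and $\hat m$ differ by $O(n^{-3/2})$, uniformly in $\mu$. Also, $T_n$ satisfies the same central limit theorem as $\hat m$ [2].

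The proof has two ingredients. The first says that every admissible function is locally the Fréchet function of a signed measure.

**Lemma 1 (Deconvolution).** *For a suitable $D$, there are a probability measure $\sigma$ on $M$ with $F_\sigma|_D$ admissible, and a linear map $g\mapsto\rho_g$ from admissible functions to Borel functions on $M$, such that*
$$\int\rho_g\,d\sigma=0,\qquad\sup|\rho_g|\le C\|g\|,\qquad F_{\rho_g\sigma}=g+\mathrm{const}\ \text{ on }D.$$
*Here $\|\cdot\|$ is one fixed norm from Section 2. In (a) and (b), $\sigma$ is the normalized volume and $F_\sigma$ is constant.*

*Proof.* Case (c) is proved in Appendix A. In (a) and (b), scale the diameter to $\pi$ and put $t=\cos d$. The zonal eigenfunctions of the Laplacian are the Jacobi polynomials $P_l^{(\alpha,\beta)}(t)$, where $\alpha=(k-2)/2$ and $-\frac12\le\beta\le\alpha$. The eigenvalues are of order $l^2$, and $t$ has density proportional to $w(t)=(1-t)^\alpha(1+t)^\beta$ [6].

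The operator $\rho\mapsto F_{\rho\sigma}$ therefore acts on the $l$-th eigenspace by the scalar $\lambda_l=c\int\varphi P_l\,w\,dt/P_l(1)$. For $l\ge1$, apply Rodrigues' formula and integrate by parts $l$ times. The boundary terms vanish, and (1) gives
$$|\lambda_l|=c\,\frac{(l-1)!}{(\alpha+1)_l}\int_{-1}^1\!\int_0^\infty\Big(\frac{1-t^2}{2(t+\cosh s)}\Big)^lw(t)\,ds\,dt .$$
On the region $s\le1/l$, $\frac1{2l}\le1+t\le\frac1l$, the $l$-th power is at least $e^{-2}/2$. Thus
$$|\lambda_l|\ge c\,l^{-\alpha-\beta-3}\ge c\,l^{-k-1}.$$
Extend $g$ to $M$ by a bounded linear extension operator on $C^{2k+2}$. Discard its constant component, and divide its $l$-th component by $\lambda_l$. The resulting function $\rho_g$ is bounded in the Sobolev space $H^{k+1}(M)$, and hence uniformly, by $C\|g\|_{C^{2k+2}(D)}$. ∎

The second ingredient is a class of random functions whose expectations are exactly critical at $m(\mu)$. For a probability measure $\mu$ on $U$, put $z=m(\mu)$. Then
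$$\nabla F_\mu(y)=N_\mu(y)(y-z),\qquad N_\mu(y)=\int_0^1\nabla^2F_\mu(z+t(y-z))\,dt,$$
and $N_\mu^{-1}=O(1)$.

Let $\partial_zf_z$ be the derivative of $f_z$ in its subscript. It vanishes at $y=z$, and its gradient there is minus the metric tensor. So for each admissible $g$ there is a unique vector $b=b_\mu[g]$ such that $\tilde g=g-g(z)-b\cdot\partial_zf_z$ vanishes to second order at $z$. Taylor's formula gives
$$g=g(z)+b_\mu[g]\cdot\partial_zf_z+Q_\mu[g](\nabla F_\mu,\nabla F_\mu),\tag{4}$$
where we identify symmetric matrices with bilinear forms and set
$$Q_\mu[g](y)=N_\mu(y)^{-1}\Big(\int_0^1(1-t)\nabla^2\tilde g(z+t(y-z))\,dt\Big)N_\mu(y)^{-1}.$$
In particular, $\Lambda^0_\mu=Q_\mu[f_{m(\mu)}]$ satisfies $\Lambda^0_\mu(\nabla F_\mu,\nabla F_\mu)=f_{m(\mu)}$. By (3), $\Lambda^0_\mu$ is uniformly positive definite on $D$.

Call a family $g_\mu$ of admissible functions or symmetric matrix fields *Lipschitz* if $g_\mu=O(1)$ and $g_\mu-g_\nu=O(\|\mu-\nu\|)$. Since $F_\mu$ is linear in $\mu$, (3) and the implicit function theorem show that $m(\mu)$, $N_\mu^{-1}$ and $\Lambda^0_\mu$ have bounded derivatives of every order in $\mu$, for the total variation norm. It follows that $Q_\mu[g_\mu]$ is Lipschitz whenever $g_\mu$ is.

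Let $\hat\mu^{ij}$ be the empirical measure of the samples other than $X_i$ and $X_j$. For a Lipschitz family $\Lambda$ of matrix fields, define the function-valued U-statistic [7,8]
$$\mathcal U[\Lambda]=\frac1{n(n-1)}\sum_{i\ne j}\Lambda_{\hat\mu^{ij}}(\nabla f_{X_i},\nabla f_{X_j}).$$

**Lemma 2 (Leave-Two-Out Identities).** *There is a Lipschitz family $\Psi_\mu$ such that, for every Lipschitz family $\Lambda$,*
$$E\,\mathcal U[\Lambda]=(E\Lambda_{\hat\mu^{12}})(\nabla F_\mu,\nabla F_\mu),\tag{5}$$
$$\mathcal U[\Lambda]=\Lambda_{\hat\mu}(\nabla F_{\hat\mu},\nabla F_{\hat\mu})+O(n^{-1}),\tag{6}$$
$$\mathcal U[\Lambda^0]=f_{\hat m}+n^{-1}\Psi_{\hat\mu}+O(n^{-2}).\tag{7}$$
*The constants in (6) depend on $\Lambda$ only through its Lipschitz bounds.*

*Proof.* Equation (5) holds because $X_i$, $X_j$ and $\hat\mu^{ij}$ are independent. Next,
$$\hat\mu^{ij}-\hat\mu=\frac{2\hat\mu-\delta_{X_i}-\delta_{X_j}}{n-2}.$$
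Replacing $\hat\mu^{ij}$ by $\hat\mu$ and restoring the terms with $i=j$ gives (6). Keeping the first-order terms in these two operations gives (7), with
$$\Psi_\mu=f_{m(\mu)}-\int\Lambda^0_\mu(\nabla f_x,\nabla f_x)\,\mu(dx)+2\int\dot\Lambda^0_\mu[\mu-\delta_x](\nabla f_x,\nabla F_\mu)\,\mu(dx).$$
Here $\dot\Lambda^0_\mu$ is the derivative in $\mu$. This family is Lipschitz by the derivative bounds above. ∎

*Proof of Theorem 1.* **Construction.** Let $0<\eta\le1/n$ be a number to be chosen. Put
$$g_\mu=\eta\,(F_\sigma-f_{m(\mu)})-n^{-1}\Psi_\mu,\qquad\Lambda_\mu=\Lambda^0_\mu+Q_\mu[g_\mu],\qquad S=\hat m-b_{\hat\mu}[g_{\hat\mu}].$$
The family $ng_\mu$ is Lipschitz, uniformly in $n$ and $\eta$. Hence $S=\hat m+O(1/n)$. For large $n$, we have $S\in D$, and $\Lambda_\mu$ is positive definite on $D$ for every $\mu$.

Apply (7) to $\Lambda^0$, and apply (6) and (4) to $nQ_\mu[g_\mu]$. Up to an additive constant that depends on the samples,
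$$\begin{aligned}\mathcal U[\Lambda]&=f_{\hat m}+n^{-1}\Psi_{\hat\mu}+g_{\hat\mu}-b_{\hat\mu}[g_{\hat\mu}]\cdot\partial_zf_z|_{z=\hat m}+O(n^{-2})\\&=(1-\eta)f_S+\eta F_\sigma+e.\end{aligned}$$
The remainder $e$ is admissible, depends continuously on the samples, and is $O(n^{-2})$ uniformly in $\eta$. By Lemma 1, $|\rho_e|\le C_0n^{-2}$, with $C_0$ independent of $\eta$. Choose $\eta=C_0n^{-2}$, which is at most $1/n$ for large $n$. The *uFME* $T_n$ is drawn from the probability measure
$$K=(1-\eta)\,\delta_S+(\eta+\rho_e)\,\sigma .\tag{8}$$

**Efficiency.** With probability at least $1-\eta$ we have $T_n=S$. This proves assertion 2.

**Unbiasedness.** By construction, $F_K=\mathcal U[\Lambda]+\mathrm{const}$ on $D$. Taking expectations and using (5),
$$F_{P(\mu)}=(E\Lambda_{\hat\mu^{12}})(\nabla F_\mu,\nabla F_\mu)+\mathrm{const}\quad\text{on }D.$$
The matrix is positive definite, and by (3), $\nabla F_\mu$ vanishes on $D$ only at $m(\mu)$. So $m(\mu)$ is the unique minimizer on $D$.

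It remains to exclude minimizers outside $D$. For a probability measure $\kappa$ on $U$ and $y\notin\operatorname{int}D$, the gap $F_\kappa(y)-\min_UF_\kappa$ is positive by [1]. By compactness in $(\kappa,y)$, it has a uniform positive lower bound. Take $\kappa$ to be the law of $\hat m$. Assertion 2 gives $|F_{P(\mu)}-F_\kappa|\le C/n$ on $M$. Hence, for $n$ above a threshold independent of $\mu$, every minimizer of $F_{P(\mu)}$ lies in $D$. ∎

## 4 Sharpness on the Hypersphere

On $\mathbb S^k$, the estimator (8) occasionally returns a point almost antipodal to the data. We now show that this cannot be avoided, however concentrated the data are.

**Theorem 2 (Rigidity).** *Let $M=\mathbb S^k$, $0<r<\pi/2$ and $r\le R<\pi$. Let $T$ be an estimator from $n\ge1$ samples, with values in $B(o,R)$, that is unbiased for every law with a bounded density on $U$. Then, for every law $\mu$ with a density on $U$,*
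$$E\,d(T,y)^2-E\,d(X_1,y)^2\quad\text{is constant on }\{y:d(o,y)<\pi-R\}.$$
*If $k$ is even, then $T$ has the same law as $X_1$.*

The idea is to continue the Fréchet function once around the sphere through complex points. This replaces the distance $\theta$ by $\theta+2\pi$, so unbiasedness for the loss $\theta^2$ forces an identity for every loss $(\theta+s)^2$.

Use polar coordinates $y=\cos(\tau)o+\sin(\tau)\omega$ with $\omega\in\mathbb S^{k-1}$, and let $\mathbb H=\{\operatorname{Im}\tau>0\}$. A measure has *finite type* if it is a finite sum of products $\kappa_0(da)\,Y(\omega)\,d\omega$, where $a$ is the polar radius, $Y$ is a spherical harmonic and $d\omega$ is normalized. Equivalently, its orbit under the stabilizer $O(k)$ of $o$ spans a finite-dimensional space. Let $\mathcal V$ be the space of complex measures of finite type on $U$ with bounded density. The next two lemmas are proved in Appendix C.

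**Lemma 3 (Continuation).** *Let $\kappa$ have finite type and support in $B(o,R)$. Then $F_\kappa(\tau,\omega)$, which is holomorphic near $\tau=0$, continues holomorphically to $\tau\in\mathbb H$. There is a function $H_\kappa$ on $\mathbb H\times\mathbb S^{k-1}$, linear in $\kappa$, such that for $s\in2\pi\mathbb Z$,*
$$F_\kappa(\tau+s)=F_\kappa(\tau)+sH_\kappa(\tau)+\tfrac12s^2\kappa(1),\qquad H_\kappa(\tau+s)=H_\kappa(\tau)+s\kappa(1).\tag{9}$$
*Both functions are finite sums of spherical harmonics in $\omega$ with coefficients holomorphic in $\tau$.*

Fix $\omega_0$ and let $p=(\tau,\omega_0)$, where $\tau\to0$ along the positive imaginary axis. Write $jE$ for the vector of first and second derivatives of a function $E$ at $p$, using normal coordinates for $\omega$.

**Lemma 4 (Singularity of $H$).** *For each $\mu\in\mathcal V$ there is $N_0$ with $|jH_\mu|=O(|\tau|^{-N_0})$. For each $N$ there is a finite-dimensional space $V\subset\mathcal V$ on which the map $\nu\mapsto jH_\nu$ is onto for small $\tau$, with a right inverse of norm $O(|\tau|^N)$.*

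*Proof of Theorem 2.* As in [7], regard $P$ as a homogeneous polynomial of degree $n$ on complex measures.

**Step 1: Complex densities.** Let $y$ be near $o$. The map $\mu\mapsto\mathrm dF_\mu(y)$ on bounded real densities is onto. Perturbing the uniform law therefore gives a density $\mu_0$, bounded away from $0$ and $\infty$ on $U$, with $\mathrm dF_{\mu_0}(y)=0$. All uniformly nearby densities in the kernel of this map are positive. By (3), they have FM $y$ after normalization. Unbiasedness and polynomial continuation give
$$\mathrm dF_\mu(y)=0\ \Longrightarrow\ \mathrm dF_{P(\mu)}(y)=0\tag{10}$$
for all bounded complex densities $\mu$.

For a polynomial function $\chi$ on $O(k)$, define
$$P^\chi(\mu)=\int_{O(k)}\chi(g)\,g^{-1}P(g\mu)\,dg.$$
This polynomial also satisfies (10). For $\mu\in\mathcal V$, the measure $P(g\mu)$ is a finite combination of fixed measures with coefficients polynomial in $g$. Hence $P^\chi(\mu)$ has finite type. Write $G_\mu=F_{P^\chi(\mu)}$ and $L_\mu=H_{P^\chi(\mu)}$.

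**Step 2: The shifted losses.** For $s\in\mathbb C$ and $\mu\in\mathcal V$, define one-forms in $(\tau,\omega)$ by
$$\alpha_s(\mu)=\mathrm dF_\mu+s\,\mathrm dH_\mu,\qquad\beta_s(\mu)=\mathrm dG_\mu+s\,\mathrm dL_\mu.$$
Fix $\nu_1,\dots,\nu_k\in\mathcal V$. Let $W=\det(\alpha_s(\nu_1),\dots,\alpha_s(\nu_k))$, and let $W_i$ be this determinant with $\nu_i$ replaced by $\mu$. At each point, Cramer's rule gives $\alpha_s(W\mu-\sum W_i\nu_i)=0$, where the coefficients are frozen at that point. We claim that
$$\beta_s\Big(W\mu-\sum_iW_i\nu_i\Big)=0.$$
For $s=0$ and small real $\tau>0$, this is (10). It extends to $\tau\in\mathbb H$ by analytic continuation, and then to $s\in2\pi\mathbb Z$ by (9). Being polynomial in $s$, it holds for every $s$.

Dividing by $W^n$, we obtain for each fixed $\mu$
$$|\beta_s(\mu)|\le C|\alpha_s(\mu)|.\tag{11}$$
This holds in a neighborhood of any $(\tau,\omega,s)$ at which $\alpha_s:\mathcal V\to\mathbb C^k$ is onto.

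**Step 3: The gradients are parallel.** Fix $\mu\in\mathcal V$ and $N>N_0$, and take $V$ from Lemma 4. We seek $\mu'=\mu+\nu$, with $\nu\in V$, such that
$$jH_{\mu'}=j\big(-u+\tfrac12u^2\big),\qquad u=F_{\mu'}-F_{\mu'}(p).\tag{12}$$
On $\|\nu\|\le1$, the right side is bounded and Lipschitz in $\nu$, uniformly as $\tau\to0$. The right inverse of Lemma 4 thus turns (12) into a fixed point equation for a contraction. Its solution satisfies $\|\nu\|=O(|\tau|^{N-N_0})$. The same right inverse shows that $\alpha_1$ is onto at $p$.

By (12), the form $\mathrm dF_{\mu'}+(1+u)\,\mathrm dH_{\mu'}$ vanishes to second order at $p$. By (11), so does $\mathrm dG_{\mu'}+(1+u)\,\mathrm dL_{\mu'}$. The value and the exterior derivative of the latter form at $p$ give
$$\mathrm dG_{\mu'}=-\mathrm dL_{\mu'},\qquad\mathrm dF_{\mu'}\wedge\mathrm dL_{\mu'}=0.$$
Hence $\mathrm dG_{\mu'}\wedge\mathrm dF_{\mu'}=0$ at $p$.

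This wedge product is a polynomial in $\nu$ whose coefficients are holomorphic near $\tau=0$. Therefore $(\mathrm dG_\mu\wedge\mathrm dF_\mu)(p)=O(|\tau|^{N-N_0})$. Since $N$ and $\omega_0$ are arbitrary, $\mathrm dG_\mu\wedge\mathrm dF_\mu\equiv0$.

**Step 4: The factor is constant.** By (9) and polynomiality in $s$, Step 3 gives $\beta_s(\mu)\wedge\alpha_s(\mu)=0$ for all $s$. Suppose that $\mathrm dF_\mu\wedge\mathrm dH_\mu\ne0$ on some open set. Comparing powers of $s$ there gives
$$\mathrm dG_\mu=\lambda\,\mathrm dF_\mu,\qquad\mathrm dL_\mu=\lambda\,\mathrm dH_\mu$$
with the same function $\lambda$. Exterior differentiation shows that $\mathrm d\lambda$ is parallel to both $\mathrm dF_\mu$ and $\mathrm dH_\mu$, so $\mathrm d\lambda=0$. By analyticity, both equations hold everywhere with a constant $\lambda$. Then $L_\mu-\lambda H_\mu$ is constant, and (9) gives $P^\chi(\mu)(1)=\lambda\mu(1)$. Thus
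$$\mu(1)\,\mathrm dG_\mu=P^\chi(\mu)(1)\,\mathrm dF_\mu.\tag{13}$$

At least one $\mu_1\in\mathcal V$ has $\mathrm dF_{\mu_1}\wedge\mathrm dH_{\mu_1}\not\equiv0$. Indeed, the uniform law has $\mathrm dF(p)\sim c\tau\,\mathrm d\tau$ with $c>0$, and by Lemma 4 a perturbation of size $O(|\tau|^2)$ makes $\mathrm dH(p)$ a unit angular covector. For any $\mu\in\mathcal V$, (13) then holds for $\mu+t\mu_1$ for all but finitely many $t$. By continuity it holds for $\mu$.

If $\mu(1)=1$, equation (13) says that the continuous function $g\mapsto\mathrm dF_{g^{-1}P(g\mu)}(y)-\mathrm dF_\mu(y)$ is orthogonal to every polynomial $\chi$. It therefore vanishes, and $\mathrm dF_{P(\mu)}=\mathrm dF_\mu$ near $o$. Both sides are analytic on $\{d(o,y)<\pi-R\}$, and $\mathcal V$ is dense in $L^1(U)$. This proves the first assertion.

**Step 5: Even dimensions.** Put $\kappa=P(\mu)-\mu$ and $\Phi(v)=\int\varphi(\langle v,z\rangle)\,\kappa(dz)$. This function is analytic near the segment $[0,o]\subset\mathbb R^{k+1}$. Since $(1-t^2)\varphi''-t\varphi'=1$ and $\kappa(1)=0$, we have $\Delta\Phi=(v\cdot\nabla)^2\Phi$. Writing $v=e^xy$ with $y\in\mathbb S^k$, this becomes
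$$(1-e^{2x})\Phi_{xx}+(k-1)\Phi_x+\Delta_{\mathbb S^k}\Phi=0.$$
Near $o$, $\Phi$ is constant on $x=0$. Suppose that $x^q\Phi_q(y)$ is the first nonzero term with $q\ge1$ in its expansion. The coefficient of $x^{q-1}$ gives $q(k+1-2q)\Phi_q=0$, which is impossible for even $k$. So $\Phi$ is constant near $o$, and hence near $0$. By (1), $\varphi^{(l)}(0)\ne0$ for all $l\ge1$. All moments of $\kappa$ therefore vanish, and $\kappa=0$. ∎

**Theorem 3 (Exact Threshold).** *Let $k\ge2$ and $0<r\le R\le\pi$. Let $\mathcal P$ be the class of laws on $B(o,r)\subset\mathbb S^k$ with a unique FM. The following are equivalent:*

1. *There are estimators $T_n$, for all large $n$, with values in $B(o,R)$, that are unbiased and weakly consistent for every $\mu\in\mathcal P$.*
2. *$r<\pi/2$ and $R=\pi$.*

*Proof.* Theorem 1 shows that 2 implies 1. Now assume 1.

Suppose that $r<\pi/2$ and $R<\pi$, and let $\mu$ have a density. Consistency gives $F_{P_n(\mu)}\to f_{m(\mu)}$. By Theorem 2, $F_\mu-f_{m(\mu)}$ is constant near $o$, and by analyticity it is constant on a neighborhood of $U$. At $m(\mu)$, however, $\Delta f_{m(\mu)}=k$, while $\Delta f_x=1+(k-1)\theta\cot\theta<k$ whenever $\theta=d(x,m(\mu))>0$. This is a contradiction.

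Suppose that $r\ge\pi/2$. Then $U$ contains a great circle, which we parametrize by angle. Let $\mu$ have mass $\frac23$ at $2\pi/5$ and mass $\frac13$ at $-4\pi/5$. Its unique FM is at $2\pi/3$, and the point $y$ at angle $0$ is a smooth critical point of $F_\mu$. Hence $\mu_t=(1-t)\delta_y+t\mu$ has the unique FM $y$ for small $t\ge0$.

Set $\operatorname{Log}_y(-y)=0$. For a probability measure $\kappa$, the one-sided derivative of $F_\kappa$ at $y$ in a unit direction $v$ is
$$-\int\langle\operatorname{Log}_yz,v\rangle\,\kappa(dz)-\pi\kappa(\{-y\}).$$
So $\int\operatorname{Log}_y\,d\kappa=0$ whenever $y$ minimizes $F_\kappa$. The polynomial $t\mapsto\int\operatorname{Log}_y\,dP_n(\mu_t)$ thus vanishes for small $t$, and therefore at $t=1$. Consistency now gives $\operatorname{Log}_ym(\mu)=0$, which is false. ∎

## 5 Application to Recursive and Distributed Averaging

The *iFME* of [15] is defined by $M_1=X_1$ and $M_n=\operatorname{Exp}_{M_{n-1}}(\frac1n\operatorname{Log}_{M_{n-1}}X_n)$. It takes values in $U$, as does every variant with other weights in $[0,1]$. By Theorem 3, no choice of such weights is both unbiased and consistent. A rare random correction, computed from the whole sample, does achieve both.

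**Corollary 1.** *On $\mathbb S^k$ with $r<\pi/2$, there are estimators $T_n'$, for all large $n$, that are unbiased for every law on $U$ and satisfy $\sup_\mu\Pr(T_n'\ne M_n)\to0$.*

*Proof.* Let $a_n=E\,F_\mu(M_n)-\min F_\mu$. On $U$, the Riemannian Hessian of $F_\mu$ is at most the identity, and (3) gives $|\operatorname{grad}F_\mu|^2\ge c(F_\mu-\min F_\mu)$. The usual stochastic gradient estimate follows:
$$a_n\le(1-c/n)\,a_{n-1}+\pi^2/(2n^2).$$
Thus $a_n\to0$ uniformly in $\mu$, and by (3), $\epsilon_n=\sup_\mu E\,d(M_n,S)\to0$.

Put $\eta'=\sqrt{\epsilon_n}+1/n$. By Lemma 1, $|\rho_{f_S-f_x}|\le C_1d(S,x)$ for $x\in D$. Let $S'=M_n$ if $C_1d(S,M_n)\le\eta'$, and let $S'=S$ otherwise. With $K$ as in (8), set
$$K'=(1-\eta')\big[K+(1-\eta)(\delta_{S'}-\delta_S+\rho_{f_S-f_{S'}}\sigma)\big]+\eta'\sigma.$$
This is a probability measure, and $F_{K'}=(1-\eta')F_K+\mathrm{const}$ on $D$. Moreover, $F_{K'}-f_{\hat m}\to0$ uniformly on $M$ and in the samples. Unbiasedness follows as in Theorem 1. Markov's inequality gives the probability bound. ∎

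Theorem 1 also allows batch estimates to be averaged without any symmetry assumption. Fix a batch size $n\ge n_0$ and compute the *uFME* on $N$ independent batches. By the strong law for Fréchet means [2], any FM of these estimates converges almost surely to $m(\mu)$ as $N\to\infty$, for every law $\mu$ on $U$.

Finally, the FM on a Riemannian product is computed factor by factor. Theorem 1 therefore extends to finite products of the settings (a), (b) and (c). These include the products of spheres used for fields of discretized square root densities in diffusion MRI.

## 6 Conclusion

We have shown that curvature bias can be removed exactly, at a finite sample size and with no first-order loss of accuracy. The result holds on hyperspheres, projective spaces and generic closed analytic manifolds. On the hypersphere, we determined exactly which caps of data and of estimates allow it. The constants depend on the manifold and the radius, and we have not estimated their practical size. We leave open the Hilbert sphere, irreducible compact symmetric spaces of higher rank, and general metrics that are only smooth.

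## Appendix

### A. Proof of Lemma 1 in setting (c)

We solve a limited-angle problem for an analytic Radon-type transform. The background is the analytic microlocal theory of [3,16], but the argument below is self-contained.

Choose analytic coordinates $z=(\xi,s)\in\mathbb R^{k-1}\times\mathbb R$, centered at $z_0$, with $s=-h(o,z)$. Then
$$h=a(y,\xi,s)\,(\psi(y,\xi)-s),\qquad\psi(0,\xi)=0,\qquad a(0,\xi,s)=1.$$
Condition (2) says that $y\mapsto(\psi,\partial_\xi\psi)$ is locally invertible at $y=0$, $\xi=0$. Take $\Omega$ and $r_0$ so small that $f^1,f^2,a,1/a$ and $\psi$ are bounded and holomorphic for $y\in\Omega$, $|\xi_j|<r_0$ and $|s|<r_0$, with $|\psi|<r_0$. Let $\|\cdot\|$ be the supremum norm on $\frac12\Omega$. For $l\ge2$, put
$$e_l(y,\xi)=l(l-1)\int_0^{\psi(y,\xi)}h(y,\xi,s)\,s^{l-2}\,ds,$$
so that $|e_l|\le C^l$. Fix a small $\epsilon>0$. Let $\oint$ denote integration over the torus $|\xi_j|=\epsilon$, and let $I=[-\epsilon,\epsilon]^{k-1}$.

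In Steps 1–3, $g$ is holomorphic on $\frac12\Omega$, with $\|g\|\le1$ and $g=O(|y|^2)$. All constructions are linear in $g$.

**Step 1: A complex representation.** We show that, on a fixed neighborhood of $0$,
$$g(y)=\sum_{l\ge2}\oint w_l(\xi)\,e_l(y,\xi)\,d\xi,\qquad|w_l|\le C^l.\tag{14}$$
For each $\xi$, use $t=\psi$ and $Y=\partial_\xi\psi$ as coordinates for $y$. For a small $\delta_0$, they are valid on the domains
$$\mathcal D_\theta=\{|t|<\delta_0,\ |Y_j|<(1+\theta)\delta_0,\ \big||\xi_j|-\epsilon\big|<\theta\epsilon/2\},\qquad\tfrac12\le\theta\le1.$$
The derivative in $\xi_j$ at fixed $y$ is
$$D_j=Y_j\partial_t+E_j,\qquad E_j=\partial_{\xi_j}+\sum_i\psi_{\xi_i\xi_j}\partial_{Y_i}.$$
Since $\psi_{\xi_i\xi_j}=0$ at $(t,Y)=0$, the operator $E_j$ preserves the order of vanishing there. For $w(t,\xi)=O(t^2)$, two integrations by parts give
$$\mathcal Rw:=\int_0^th\,\partial_s^2w\,ds=a(y,\xi,t)\,w(t,\xi)+\int_0^t(\partial_s^2h)\,w\,ds.$$

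Let $A(t,Y,\xi)$ be holomorphic and vanish to second order at $(t,Y)=0$. On $Y=0$, solve the Volterra equation $\mathcal Rw=A$. Its solution is $O(t^2)$. By successive division, write $A-\mathcal Rw=\sum_jY_jA_j$, and put $B_j=\int_0^tA_j\,dt$. Then
$$A=\mathcal Rw+\sum_jD_jB_j+A',\qquad A'=-\sum_jE_jB_j,$$
and $A'$ again vanishes to second order at $(t,Y)=0$.

Suppose that $|A|\le|t|^p$ on $\mathcal D_\theta$. Gronwall's inequality and the maximum principle give $|w|,|A_j|\le C|t|^p$ there, with $C$ independent of $p$ and $\theta$. For $\theta'<\theta$, Cauchy's estimates give
$$|A'|\le\frac{C|t|^{p+1}}{(p+1)(\theta-\theta')}\quad\text{on }\mathcal D_{\theta'}.$$
Start from $A=g/((2\pi i)^{k-1}\xi_1\cdots\xi_{k-1})$ and iterate $A\mapsto A'$, as in the proof of the Cauchy–Kovalevskaya theorem. Using $p$ equal decrements of $\theta$, the $p$-th iterate is bounded on $\mathcal D_{1/2}$ by
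$$C'\,\frac{(2Cp|t|)^p}{p!}\le C'(6C|t|)^p.$$
For $|t|$ below a fixed bound, the iterates tend to zero, and the corresponding functions $w$ have a bounded holomorphic sum $\sum_{l\ge2}w_l(\xi)t^l$. At fixed small $y$, we have $\oint A\,d\xi=g$, $\oint D_jB_j\,d\xi=0$ and $\mathcal R(t^l)=e_l$. This proves (14).

**Step 2: Passing to real $\xi$.** Let $\Pi_N(\xi,\xi')$ be the kernel of the $L^2(I)$ projection onto polynomials of degree at most $N$ in each variable. For $\xi$ on the torus and $\xi'\in I$, the standard bounds for Legendre polynomials give $|\Pi_N|\le\epsilon^{1-k}C_k^N$, where $C_k$ depends only on $k$.

The Taylor polynomial of $e_l$ in $\xi$ of degree $N$ has error at most $C^l(\epsilon/r_0)^N$ for $|\xi_j|\le\epsilon$. We may assume that $\epsilon\le r_0/(2C_k)$. Then $|e_l-\Pi_Ne_l|\le C^l2^{-N}$ on the torus, for all $y\in\Omega$. Put
$$p_l(\xi')=\oint w_l(\xi)\,\Pi_{N_1l}(\xi,\xi')\,d\xi.$$
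Given $\gamma>0$, a large enough integer $N_1$ makes the errors sum to at most $\gamma$. Thus, on a fixed neighborhood of $0$,
$$g=\sum_{l\ge2}\int_Ip_le_l\,d\xi+g_1,\qquad|p_l|\le C_\gamma^l,$$
where $g_1$ is holomorphic on $\frac12\Omega$ and $\|g_1\|\le\gamma$.

**Step 3: A measure near the cut point.** On $Z=I\times[-\delta,\delta]$, define
$$\nu=\sum_{l\ge2}l(l-1)\,p_l(\xi)\,s^{l-2}\,d\xi\,ds.$$
For small $\delta$, its density is bounded independently of $\delta$, so $\|\nu\|=O(\delta)$. Choose $D$ so small that Step 2 applies on it and $|\psi|<\delta$ on $D\times I$. For $y\in D$ and $z\in Z$, we have $f_z(y)=f^1-h\,\mathbf 1_{s<\psi}$. Therefore, on $D$,
$$F_\nu=-\sum_{l\ge2}\int_Ip_le_l\,d\xi+\int_{s>0}f^1\,d\nu+\int_{s<0}f^2\,d\nu.$$
The last two terms are holomorphic on $\Omega$ and have norm $O(\delta)$. Hence the measure $\nu'=\nu(1)\delta_o-\nu$ has mass zero and satisfies $g=F_{\nu'}+g_2$ on $D$, with $\|g_2\|\le\gamma+C'_\gamma\delta$.

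**Step 4: Iteration.** Fix in advance affinely independent real points $x_0=o,x_1,\dots,x_k$ in $\Omega$. Since $\nabla f_{x_i}(0)=-x_i$, the constant and linear terms of any bounded holomorphic $g$ can be removed by a constant and a mass-zero combination of the $f_{x_i}$. This operation has a fixed bound.

Let $\sigma$ be the normalized sum of the $\delta_{x_i}$ and of Lebesgue measure on $Z$. Choose $\gamma$, and then $\delta$, small enough. Every $g$ can then be written on $D$ as
$$g=F_{\rho\sigma}+\mathrm{const}+g_3,\qquad\int\rho\,d\sigma=0,\qquad|\rho|\le C\|g\|,\qquad\|g_3\|\le\tfrac12\|g\|.$$
Iterating on $g_3$, summing, and taking real parts gives $\rho_g$.

Finally, the Fréchet function of Lebesgue measure on $Z$ equals $\int_Zf^1-\int_I\int_{-\delta}^{\psi}h$ on $D$. This is holomorphic on $\Omega$, so $F_\sigma|_D$ is admissible. ∎

### B. Proof of Proposition 1

**Openness.** The branches $f^1,f^2$ persist under small changes of the metric, by nonconjugacy. By compactness, they still account for all minimizing geodesics between nearby endpoints. A zero of $h(o,\cdot)$ persists because $\partial_zh\ne0$, and (2) is an open condition.

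**Density.** Let $z_0$ be a point farthest from $o$. By the first variation formula, there are at least two minimizing geodesics $\gamma_1,\gamma_2$ from $o$ to $z_0$. Choose a smooth $u\ge0$ with zero set $\gamma_1\cup\gamma_2$ and with positive definite normal Hessian along an arc of each geodesic. Multiply the metric by $1+\epsilon u$. Then $\gamma_1,\gamma_2$ are the only minimizers. Their index forms are now positive definite, since a nonzero Jacobi field cannot vanish on an arc. So $z_0$ is not conjugate along either.

Let $v_i$ and $w_i$ be the initial and final unit tangents of $\gamma_i$. Let $A_i$ be the inverse differential of $\operatorname{Exp}_o$ at $z_0$ along $\gamma_i$. Condition (2) says that
$$A_1-A_2:\ (w_1-w_2)^\perp\to T_oM/\mathbb R(v_1-v_2)$$
is invertible. Multiply the normal part $A_1:w_1^\perp\to v_1^\perp$ by a scalar $\lambda$. The determinant becomes a polynomial in $\lambda$. Its coefficient of $\lambda^{k-1}$ is nonzero, because $\langle w_1,w_1-w_2\rangle>0$ and $\langle v_1,v_1-v_2\rangle>0$. It thus suffices to realize every $\lambda$ near $1$ by a small change of metric.

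Let $J$ be the normal Jacobi matrix along $\gamma_1$ in a parallel frame, with $J''+\mathsf RJ=0$, $J(0)=0$ and $J'(0)=I$. Let $\phi$ be a small function that passes from $0$ to $-\log\lambda$ on an interior arc. Then $e^\phi J$ solves the Jacobi equation for
$$\tilde{\mathsf R}=\mathsf R-2\phi'J'J^{-1}-(\phi''+\phi'^2)I,$$
which is symmetric because $J'J^{-1}$ is. As in [9], use Fermi coordinates $(t,x)$ and subtract $(\tilde{\mathsf R}-\mathsf R)(x,x)$ from the metric coefficient $g_{tt}$, with a cutoff away from $\gamma_2$. This realizes $\tilde{\mathsf R}$ and preserves both geodesics, their lengths and their parallel frames. They remain the only minimizers by the openness argument.

The analytic statement follows because analytic metrics are dense among smooth ones. ∎

### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* For a unit atom at $o$, we have $F=\tau^2/2$ and $H=\tau$. Now consider $\kappa=\delta_a\otimes Y\,d\omega$, with $0<a\le R$ and $Y$ of degree $l$. Let $C_l$ be the zonal polynomial of $\mathbb S^{k-1}$ with $C_l(1)=1$. The Funk–Hecke formula gives
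$$F_\kappa=c_kY(\omega)\int_{-1}^1\varphi(\cos\tau\cos a+u\sin\tau\sin a)\,C_l(u)(1-u^2)^{\frac{k-3}2}du.\tag{15}$$
For $|\beta|\le a$, substitute $u=(\cos(\tau+\beta)-\cos\tau\cos a)/(\sin\tau\sin a)$. Then
$$1-u^2=\frac{2(\cos\beta-\cos a)}{\sin^2a}\cdot\frac{\sin(\tau+\frac{\beta+a}2)}{\sin\tau}\cdot\frac{\sin(\tau+\frac{\beta-a}2)}{\sin\tau}.\tag{16}$$
For $\tau\in\mathbb H$, define powers of the last two factors using principal logarithms in
$$\log\frac{\sin(\tau+x)}{\sin\tau}=-ix+\log(1-e^{2i(\tau+x)})-\log(1-e^{2i\tau}).$$
For a function $\Theta$ of the distance, set
$$\mathcal I[\Theta]=Y(\omega)\int_{-a}^a\Theta(\tau+\beta)\,J\,d\beta,\qquad J=c_kC_l(u)(1-u^2)^{\frac{k-3}2}\frac{\sin(\tau+\beta)}{\sin\tau\sin a}.$$
The kernel $J$ is holomorphic and $2\pi$-periodic in $\tau\in\mathbb H$. If $a<\pi/2$, it extends across the real interval $(a,\pi-a)$. There the substitution is real, so $\mathcal I[\Theta]=\int\Theta(d(y,z))\,\kappa(dz)$.

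For $a<\pi/8$, (15) is holomorphic on $|\operatorname{Re}\tau|<\pi/4$, because the argument of $\varphi$ has positive real part. It therefore equals $\mathcal I[\theta^2/2]$ on the positive imaginary axis. For small imaginary $\tau$, both expressions are analytic in $a\in(0,R]$; for $\mathcal I$, substitute $\beta=ab$. So they agree for all such $a$, and $\mathcal I[\theta^2/2]$ is the required continuation. The same argument gives $\mathcal I[1]=\kappa(1)$.

Put $H_\kappa=\mathcal I[\theta]$. Periodicity of $J$ gives (9). By (16), $\int|J|\,d\beta$ is bounded uniformly in $a\in(0,R]$ and locally uniformly in $\tau$. We may thus integrate in $a$, which gives the lemma for all measures of finite type. ∎

*Proof of Lemma 4.* Let $\tau\to0$ in the sector $|\operatorname{Re}\tau|\le\operatorname{Im}\tau$. There $|\sin(\tau+x)|\ge c(|\tau|+|x|)$ for real $|x|\le r$, and $u=O(1/|\tau|)$. So (16) bounds $H_\mu$ by a power of $1/|\tau|$. Cauchy's estimates give the first assertion.

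For the second, let $l\ge1$ and $q=l+k-2$, and keep $a$ in a compact subset of $(0,r)$. By (16),
$$\frac{\tau^qJ}{\sin(\tau+\beta)}\longrightarrow c_l\,\frac{(\cos\beta-\cos a)^{q-1}}{\sin^qa},$$
where $c_l\ne0$ is independent of $a$ and $\beta$. The left side is bounded for $k\ge3$. For $k=2$ it is at most $C(\cos\beta-\cos a)^{-1/2}$, because $|\tau u|\le C(|\tau|+\cos\beta-\cos a)$. Dominated convergence therefore applies.

On the sphere, $\Delta\theta=(k-1)\cot\theta$. By continuation, $\Delta H_\kappa=(k-1)\mathcal I[\cot]$. Consequently,
$$\tau^qH_\kappa\to c_lA(a)Y,\qquad\tau^q\Delta H_\kappa\to(k-1)c_lB(a)Y.$$
Here $A$ and $B$ are the integrals of $\beta\sin\beta$ and $\cos\beta$, respectively, against $(\cos\beta-\cos a)^{q-1}\sin^{-q}a\,d\beta$ on $[-a,a]$. Both are positive and $A/B\to0$ as $a\to0$, so they are linearly independent. We can thus choose bounded radial densities, compactly supported in $(0,r)$, for which the two limits are $(Y,0)$ or $(0,Y)$.

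Consider
$$\tilde jH=(\tau\partial_\tau H,\ \nabla_\omega H,\ \tau\partial_\tau\nabla_\omega H,\ \nabla_\omega^2H,\ \Delta H).$$
It is the image of $jH$ under an invertible matrix of norm $O(|\tau|^{-2})$. Take $Y=\langle\omega,\omega_0+ie\rangle^l$, where $e\perp\omega_0$ is a unit vector. By Cauchy's estimates, the limits of $\tau^q\tilde jH$ for the two radial densities are
$$\big(-q,\ ile,\ -iqle,\ -lI-l(l-1)e\otimes e,\ 0\big)\qquad\text{and}\qquad(0,0,0,0,1).$$
The first vector is a quadratic polynomial in $l$, so its values at $l=N+2,N+3,N+4$ span its coefficients. The coefficient of $l^2$ is $(0,0,-ie,-e\otimes e,0)$. As $e$ varies, including its sign, these vectors span the third and fourth slots. The coefficient of $l$ is $(-1,ie,*,*,0)$, which then gives the first two slots.

There are thus finitely many $\nu_i\in\mathcal V$ and exponents $q_i\ge N+2$ such that the vectors $\tau^{q_i}\tilde jH_{\nu_i}$ converge to a basis. The span $V$ of the $\nu_i$ has the required right inverse. ∎
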